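\documentclass[a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}

\title{Optimal Index Codes at $MAIS=n-3$ via Rank-Three Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In index coding, a source broadcasts to $n$ receivers, each of which wants one message and already holds some of the others. The size $MAIS$ of a largest acyclic induced subgraph of the side-information graph bounds the broadcast rate from below. Scalar binary codes meet this bound when $MAIS\ge n-2$. When $MAIS=n-3$, the counterpart of three-unicast network coding, it may or may not be met. We show that if the graph has a solution in a matroid of rank three, representable or not, then rate $n-3$ is achieved by a linear code over some finite field with two symbols per message. The existence of such a solution is necessary for scalar linear codes, and can be tested in polynomial time. For graphs with $MAIS=n-3$ in which no two vertices separate one cycle from another, we prove that it is necessary for all codes. On these graphs, Shannon inequalities therefore decide whether the bound can be met, and nonlinear codes are never needed to meet it. A nine-vertex example shows that one symbol per message is not enough over any field. Necessity for general codes on the remaining graphs is left open.
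\end{abstract}

\section{Introduction}
Index coding \cite{BiK} asks how few transmissions a source needs in order to serve many receivers over one broadcast channel, when each receiver already holds some of the messages. We deal with the single unicast version, in which $n$ receivers ask for $n$ different messages.

Let the messages $x_v$, $v\in V$, be strings of length $t$ over a finite alphabet, and let receiver $v$ know the messages indexed by $S(v)\subseteq V\setminus\{v\}$. An \emph{index code} maps the messages to a string of length $l$ from which each receiver $v$ can compute $x_v$. Its rate is $l/t$. The \emph{broadcast rate} $\beta$ is the infimum of the rates of all codes over all alphabets. A code is \emph{linear} if the alphabet is a field and the encoder is linear, and \emph{scalar} if $t=1$.

The \emph{side-information graph} $G$ has an edge $(u,v)$ for each $u\in S(v)$. Let $\tau$ be the least number of vertices whose removal leaves $G$ acyclic, and let $mrk_{\mathbb F}(G)$ be the least length of a scalar linear code over $\mathbb F$. Then \cite{BBJK,BKL}
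\begin{equation}\label{eq:mais}
MAIS=n-\tau\le\beta(G)\le mrk_{\mathbb F}(G).
\end{equation}
Ong \cite{Ong} proved that equality holds over $\mathbb F_2$ when $\tau\le2$. For $\tau=3$ it can fail: the bidirected $5$-cycle has $MAIS=2$ and $\beta=5/2$ \cite{BKL}. Choudhary, Gummadi and Krishnan \cite{CGK} related the case $\tau=3$ to three-unicast network coding, found binary codes of length $n-3$ for one class of graphs, and asked which graphs with $\tau=3$ have $\beta=n-3$. On the network side, two unit-rate sessions are understood \cite{WS,CLFF}, the case of three is posed as open in \cite{CLFF}, and three sessions with common bottleneck links are treated in \cite{CH}.

We answer the question of \cite{CGK} under a connectivity assumption, and obtain a sufficient condition without it. A \emph{matroid solution} of $G$ is a matroid of rank three on $V$ in which every $v$ is spanned by $S(v)$. We call $G$ \emph{cyclically $3$-connected} if, after any set of at most two vertices is removed, at most one strong component contains a cycle. The $5$-cycle has this property, as does every graph without two disjoint cycles. Our results are the following.
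\begin{itemize}
\item Every graph with a matroid solution has a linear code of rate $n-3$ with $t=2$ over some finite field. Whether a matroid solution exists can be decided in polynomial time (Theorem~\ref{thm:suff}).
\item If $\tau=3$ and $G$ is cyclically $3$-connected, then $\beta(G)=n-3$ if and only if $G$ has a matroid solution (Theorem~\ref{thm:main}). We do not prove ``only if'' for other graphs.
\item Some cyclically $3$-connected graph with $\tau=3$ has $\beta=n-3$, but has no scalar linear code of that rate over any field (Theorem~\ref{thm:ex}).
\end{itemize}

Matroids have been used to build instances on which various kinds of codes fail \cite{DFZ,RSG}; in particular, \cite{RSG} uses the non-Pappus matroid to separate vector from scalar codes. Our example obtains this separation at the smallest possible $\tau$. Theorem~\ref{thm:suff} goes in the other direction. It holds because a graph imposes only one condition per vertex, so the matroid can be replaced by one with few incidences. The description of codes by local dependencies and closure comes from \cite{Riis,Gad}. We also use the point-by-point construction of configurations due to Steinitz (see \cite{Gru}), incidence counts in the spirit of \cite{Whi}, and the fact that passing to the quaternions can destroy an incidence forced by Pappus' theorem \cite{Ing}.

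Section~\ref{sec:prelim} relates codes to polymatroids. Section~\ref{sec:frames} turns a polymatroid into a system of points and lines, and Section~\ref{sec:conf} realizes such systems over the quaternions. The main theorems are proved in Section~\ref{sec:main}, and the example is in Section~\ref{sec:ex}.

\subsection{Notations and Terminology}
Paths and cycles are directed. The vertices of $S(v)$ are the \emph{in-neighbours} of $v$. The \emph{closure} $\cl(X)$ of $X\subseteq V$ is obtained by repeatedly adding a vertex all of whose in-neighbours are present. Thus $\cl(X)=V$ exactly when $G-X$ is acyclic. We write $v$ for $\{v\}$, and $\HH$ for the real quaternions. Scalars act on vectors from the right. The letters $i,j,k$, when used together, are $1,2,3$ in some order.

\section{Preliminaries}\label{sec:prelim}
\subsection{Matroids and polymatroids}
A \emph{polymatroid} on $V$ is a nondecreasing submodular function $h$ on the subsets of $V$ with $h(\emptyset)=0$. It is a \emph{matroid} if it takes integer values and $h(v)\le1$ for all $v$. We use two standard operations, principal extension and principal truncation \cite{Lov}. For $u,v\in V$ and $\epsilon\ge0$, the function
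\begin{equation}\label{eq:ext}
h'(X)=\begin{cases}\min\{h(X)+\epsilon,\ h(X\cup u)\},&v\in X,\\ h(X),&v\notin X\end{cases}
\end{equation}
is a polymatroid. For $C\subseteq V$ and $0\le\delta\le h(C)$, so is
\begin{equation}\label{eq:trunc}
h'(X)=\min\{h(X),\ h(X\cup C)-\delta\}.
\end{equation}

\subsection{Solutions of a side-information graph}
\begin{definition}
A \emph{polymatroid solution} of $G$ is a polymatroid with $h(V)=3$ such that, for every $v$,
\begin{equation}\label{eq:sol}
h(v)\le1,\qquad h(S(v)\cup v)=h(S(v)).
\end{equation}
It is a \emph{matroid solution} if it takes integer values. A \emph{linear solution} over a division ring $\mathbb D$ is a family of vectors $f_v$ spanning $\mathbb D^3$, with each $f_v$ in the span of $\{f_u:u\in S(v)\}$.
\end{definition}
A linear solution defines a matroid solution. By \eqref{eq:sol}, $h(\cl(X))=h(X)$ for all $X$. A scalar linear code of length $n-3$ gives a linear solution by duality \cite[Theorem~2]{CGK}.

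\begin{lemma}\label{lem:codes}
\begin{enumerate}
\item If $G$ has a linear solution over a field or over $\HH$, then it has a linear code with $t=2$ and $l=2(n-3)$ over some finite field.
\item If $\beta(G)\le n-3$, then $G$ has a polymatroid solution.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The relations among the $f_v$ are the columns of an $n\times n$ matrix $M$ of rank at most $n-3$. It has unit diagonal, and its other nonzero entries lie on edges of $G$. Replace each entry by a $2\times2$ block, using scalar matrices or the embedding of $\HH$ in the complex $2\times2$ matrices. The rank is now at most $2(n-3)$. The entries generate a finitely generated commutative ring, whose quotient by a maximal ideal is a finite field, and the rank bound persists there. The source sends the products of the message vector with a basis of the column space. Receiver $v$ decodes from its two columns.

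For the second part, let $Y$ be the codeword of a code of rate $\rho$ with independent uniform messages. Put $h(X)=H((x_v)_{v\in X}\mid Y)$, in units of one message. Then \eqref{eq:sol} holds and $h(V)\ge n-\rho$. Take a limit point as $\rho\to\beta$, and replace $h$ by $\min\{h,3\}$.
\end{IEEEproof}

A vertex without in-neighbours has rank zero in every solution and lies on no cycle. We delete such vertices repeatedly, and assume from now on that there are none.

\begin{lemma}\label{lem:norm}
Let $h$ be a matroid solution, or a polymatroid solution of a graph with $\tau=3$. Then there is a solution of the same kind with $h(v)=1$ for all $v$.
\end{lemma}
\begin{IEEEproof}
If $u\in S(v)$ and $h(u)=1>h(v)$, apply \eqref{eq:ext} with $\epsilon=1-h(v)$. This keeps \eqref{eq:sol} and raises $h(v)$ to $1$. When no such edge remains, the set $Z$ of vertices with $h(v)<1$ contains the in-neighbours of its members. In a matroid, make all of $Z$ parallel to one element outside $Z$. If $\tau=3$, take three vertices meeting all cycles. They have joint rank $3$, so they lie outside $Z$. Then $Z$ has no cycle, and so is empty.
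\end{IEEEproof}

Ong's theorem \cite[Theorem~1]{Ong} states that $mrk_{\mathbb F_2}(G)=n-\tau$ when $\tau\le2$. We use it in the following form.
\begin{lemma}\label{lem:ong}
If $G$ has a cycle disjoint from a set $U$ with $\tau(G[U])\ge2$, then $G$ has a linear solution over $\mathbb F_2$.
\end{lemma}
\begin{IEEEproof}
An induced subgraph of $G[U]$ with $\tau=2$ supplies two dimensions, and the cycle supplies the third. All other vertices get the zero vector.
\end{IEEEproof}

\subsection{Three-unicast network coding}
Consider an acyclic network with unit-capacity links and three unit-rate sessions. Form a graph whose vertices are the links and the three messages. Each link points to the links that follow it. Each message points to the links leaving its source, and the links entering its receiver point to it. The messages meet every cycle, so $\tau\le3$. In a linear solution they form a basis, and the $f_v$ are the global encoding vectors of a network code. Conversely, the entropies of network codes with rates tending to $(1,1,1)$ give a polymatroid solution. Our theorems thus apply to the network through this graph.

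\section{A Relationship of Index Coding with Points and Lines}\label{sec:frames}
\begin{definition}
A \emph{frame} on $G$ consists of a partition of $V$ into \emph{points}, a list of \emph{lines}, and a set of \emph{free} vertices, such that:
\begin{enumerate}
\item[(F1)] $\cl(p)=p$ for every point $p$;
\item[(F2)] every line is a set of at least two points;
\item[(F3)] if $v$ is not free and has no in-neighbour in its own point, then one line contains $v$ and all of $S(v)$.
\end{enumerate}
Here a set of points is identified with its union, but $|L|$ counts points. The \emph{surplus} of the frame is
\[
\sigma=\#\text{points}-\sum_{L}(|L|-2)-\#\text{free vertices}.
\]
\end{definition}
By (F1), a vertex with no in-neighbour in its own point has in-neighbours in at least two points.

The \emph{initial frame} has no lines and is built as follows. Start with singleton classes and all vertices free. While a free vertex $v$ has all its in-neighbours in one class, merge that class with the class of $v$, and let $v$ cease to be free. At the end each point has at most one free vertex, its \emph{root}, so $\sigma\ge0$. Every other vertex has all its in-neighbours in its own point.

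A \emph{run} is a sequence of the following moves, starting from the initial frame.
\begin{itemize}
\item \emph{Bind.} Let $v$ be free, with $S(v)$ inside a line $L$. If $S(v)$ is inside two points, we may first list them as a new line $L$. Add the point of $v$ to $L$, and let $v$ cease to be free.
\item \emph{Join.} Replace two lines with at least two common points by their union.
\item \emph{Fuse.} Let lines $A,B$ have two common points $p,q$. Let $C$ be the smallest union of points with $p\cup q\subseteq C=\cl(C)$. The move is allowed if neither $A$ nor $B$ is inside $C$. Make $C$ one point, and discard the lines inside it. Vertices $v$ with $S(v)\subseteq C$ cease to be free.
\end{itemize}

\begin{lemma}\label{lem:moves}
Every move produces a frame. Binding and joining do not decrease $\sigma$, and fusing increases it.
\end{lemma}
\begin{IEEEproof}
The claims for binding and joining are immediate. After a fusion, (F1) and (F2) hold by construction. A vertex to which (F3) now applies had a line before. That line is not inside $C$, so it survives.

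List the points of $C$ as $p,q,r_3,\dots,r_s$, so that each $r_i$ contains a vertex whose in-neighbours lie in earlier points. Either that vertex was free, or some line contains $r_i$ and two earlier points. If $f$ vertices cease to be free, it follows that
\[
s-2\le f+\sum_L\max\{|L\cap C|-2,0\}.
\]
The number of points drops by $s-1$. For a line with $|L\cap C|\ge2$, its term in $\sigma$ drops by $|L\cap C|-2$ if it is discarded, and by one more if it survives. Both $A$ and $B$ survive, so $\sigma$ increases by at least $-(s-1)+(s-2)+2=1$.
\end{IEEEproof}

Before the first fusion, say that a line \emph{owns} a point if the root of that point was bound to the line, or to a line since joined into it. A point has at most one owner. By induction on the moves, a line $L$ owns at least $|L|-2$ of its points.

A frame is \emph{plane} if no binding is possible, any two lines share at most one point, and there are at least three points, not all on one line. Its points and lines then define a matroid of rank three. This is a matroid solution, since the in-neighbours of a free vertex are not collinear.

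\begin{proposition}\label{prop:run}
Suppose that $G$ has a matroid solution, or that $G$ is cyclically $3$-connected with $\tau=3$ and has a polymatroid solution. Then some run reaches a plane frame or a frame with $\sigma\ge3$.
\end{proposition}
\begin{IEEEproof}
We maintain a polymatroid $h$ satisfying \eqref{eq:sol}, in which every vertex and point has rank $1$ and every line has rank at most $2$. Note that a set has the same rank after we add the whole point of one of its vertices. Hence the solution of Lemma~\ref{lem:norm} has these properties for the initial frame, and binding preserves them.

Bind whenever possible. Otherwise take any lines $A,B$ with two common points $p,q$. If $h(A\cup B)\le2$, join them. If not, form $C$ as in the definition of fusing. Submodularity gives
\begin{equation}\label{eq:loss}
h(C)=h(p\cup q)\le4-h(A\cup B)<2.
\end{equation}
Also $h(B\cup C)=h(B)\le2$, so $A$ is not inside $C$, and likewise for $B$. Fuse, and apply \eqref{eq:trunc} with $\delta=h(C)-1$. The maintained properties still hold, and $h(V)$ drops by $\delta<1$.

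We claim that $\delta=0$ at the first fusion. For a matroid this follows from \eqref{eq:loss}. In the other case, put $U=A\cup B$. All but at most two points of $U$ are owned by $A$ or $B$. So the set $X$ of vertices of $U$ with an in-neighbour outside $U$ has $|X|\le2$. Since $h(U)>2\ge h(X)$, the set $U\setminus X$ contains a cycle. No edge enters $U\setminus X$ from $V\setminus U$, so cyclic $3$-connectivity forces $V\setminus U$ to be acyclic. Thus $h(U)=3$, and \eqref{eq:loss} gives $\delta=0$.

It follows that $h(V)>2$ until the third fusion, after which $\sigma\ge3$. If the moves run out earlier, then $h(V)>2$ shows that the frame is plane.
\end{IEEEproof}

\section{Configurations over the Quaternions}\label{sec:conf}
A \emph{configuration} $K$ is a finite set of points with a family of lines, each having at least three points and any two sharing at most one. A \emph{subconfiguration} is obtained by deleting points, lines and incidences, and discarding lines left with fewer than three points. The lines of a plane frame with at least three points form a configuration.

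If $K$ has $P$ points, $N$ lines and $I$ incidences, put
\[
d(K)=P-\sum_L(|L|-2)=P+2N-I.
\]
Call $K$ \emph{sparse} if all its nonempty subconfigurations have $d\ge1$. If every point lies on at least three lines, then $I\ge3P$ and $I\ge3N$, so $d\le0$. Equality then holds only for an \emph{$m_3$ configuration}, which has $m$ points and $m$ lines with three incidences each.

A \emph{weak realization of rank $r$} assigns to the points vectors spanning $\mathbb D^r$, so that those on each line are pairwise independent and span two dimensions. A realization in a projective plane is \emph{proper} if distinct points, and distinct lines, have distinct images. It is \emph{faithful} if, in addition, three points are collinear only when they lie on a line of $K$.

\begin{lemma}\label{lem:dep}
A frame with $\sigma\ge3$ gives a real linear solution of $G$. A plane frame gives a linear solution over an infinite $\mathbb D$ if it has a subconfiguration $K$ with a weak realization of rank $r$ over $\mathbb D$ and $\sigma+r-d(K)\ge3$.
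\end{lemma}
\begin{IEEEproof}
In the first case take $K$ empty and $r=0$. For each line $L$ of the frame choose pairwise independent vectors in $\mathbb D^2$ for its points. Where $L$ contains a line of $K$, extend a copy of the given realization of that line. The relations among these vectors form a space of dimension $|L|-2$.

Take the space with the points as a basis. Factor out all these relations, and also the points containing free vertices. The relations supported on lines of $K$ have $P-d(K)$ generators, but span at most $P-r$ dimensions, where $P$ counts the points of $K$. So the quotient has dimension at least $\sigma+r-d(K)$. Give each vertex the image of its point. By (F3) it lies in the span of its in-neighbours. Now map the quotient onto $\mathbb D^3$.
\end{IEEEproof}

Let $\mathcal P(K)$ be the set of proper realizations in the projective plane over $\HH$. Represent points by columns $x_p$ and lines by rows $y_L$, subject to $y_Lx_p=0$ for $p\in L$. A real linear dependency among the differentials of these equations is a \emph{stress}, that is, a family $\omega_{pL}\in\HH$ with
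\[
\sum_{p\in L}x_p\omega_{pL}=0,\qquad\sum_{L\ni p}\omega_{pL}y_L=0
\]
for all $L$ and $p$. In a proper realization, each point and line in the support of a stress has at least three incidences there. So a nonempty support has $d\le0$. If there are no nonzero stresses, $\mathcal P(K)$ is empty or a manifold of real dimension $4(P+d(K))$. The same holds over $\RR$, with dimension $P+d(K)$.

If a point $p$ lies on at most two lines, a faithful realization of $K-p$ extends to a proper realization of $K$. Place $p$ at the intersection of its two lines, or generically if it has fewer. Faithfulness ensures that $p$ is a new point. We call this \emph{adding back} $p$.

\begin{lemma}\label{lem:gen}
Let $K$ be sparse, and suppose that no subconfiguration with $d=1$ has a weak real realization of rank at least $4$. Then $\mathcal P(K)$ is nonempty, and the faithful realizations are open and dense in it.
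\end{lemma}
\begin{IEEEproof}
A sparse configuration has a point on at most two lines. So nonemptiness follows by induction on $P$, once density is proved. Openness is clear.

We first show that restriction $\mathcal P(K)\to\mathcal P(K_1)$ is a submersion for every subconfiguration $K_1$ with $d=1$. Otherwise there is a nonzero family $\omega$ on incidences outside $K_1$, satisfying the stress equations at all points and lines outside $K_1$. Suppose its support has $J$ incidences, $a$ new points and $b$ new lines. Then $J\ge3a$ and $J\ge3b$, and adding the support to $K_1$ gives $d=1+a+2b-J$. Sparsity forces $J=3a=3b$. But then the support is itself a subconfiguration with $d=0$, a contradiction.

Now suppose that a nonempty open subset of $\mathcal P(K)$ has no faithful member. All the conditions involved are semialgebraic. So after shrinking the subset, its members properly realize one configuration $K^+$, obtained from $K$ by adding one incidence or one three-point line. This adds four real conditions without lowering the dimension. Hence at each of these realizations the stresses of $K^+$ form a space of real dimension at least $4$.

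Let $Q$ be the union of their supports. Subconfigurations of $K^+$ have $d\ge0$, so each component of $Q$ is an $m_3$ configuration. Each must use what was added, so $Q$ is connected. Deleting the affected line from $Q$ gives a subconfiguration $Q^-$ of $K$ with $d=1$.

The three values of a stress at a point of $Q$ are determined up to a left factor, and those at a line up to a right factor. So a stress is determined by one value, and by the dimension bound this value is arbitrary. Fix a nonzero stress $\omega$. Rescale the $x_p$ and $y_L$ so that $\omega=1$ on a spanning tree of the incidence graph of $Q$. Any other stress has the form $\alpha_p\omega_{pL}=\omega_{pL}\alpha_L$, and the tree forces all the factors to equal one quaternion $\alpha$. As $\alpha$ is arbitrary, every $\omega_{pL}$ is real.

Thus the $x_p$ on each line of $Q$ satisfy a real relation. A basis of the real solutions of these relations gives vectors $\xi_p$ spanning $\RR^r$, with $x_p=g\xi_p$ for a quaternion matrix $g$. They form a weak realization of $Q^-$, so $r\le3$. The $x_p$ span $\HH^3$, so $r=3$ and $g$ is invertible. The realization of $Q$ is therefore projectively equivalent to a real one. The Fano plane has no proper real realization, so $m\ge8$.

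The proper real realizations of $Q^-$ have dimension $m+1$. The group $GL_3(\HH)$ has dimension $36$, and its subgroup $\HH^*GL_3(\RR)$, of dimension $12$, preserves them. So their translates fill a set of dimension at most $m+25$. This is less than $\dim\mathcal P(Q^-)=4(m+1)$. There are finitely many possible $Q^-$, and the restriction maps are open. Hence some member of our open subset avoids all these sets, a contradiction.
\end{IEEEproof}

\section{Index Coding Problems with $\tau=3$}\label{sec:main}
We can now state the main results.

\begin{theorem}\label{thm:suff}
If a side-information graph $G$ has a matroid solution, then it has a linear solution over a field or over $\HH$. Consequently it has a linear index code with $t=2$ and rate $n-3$ over some finite field. Whether $G$ has a matroid solution can be decided in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:main}
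Let $G$ be cyclically $3$-connected with $\tau=3$. The following statements are equivalent.
\begin{enumerate}
\item $\beta(G)=MAIS=n-3$.
\item $G$ has a polymatroid solution.
\item $G$ has a matroid solution.
\item $G$ has a linear index code with $t=2$ and rate $n-3$ over some finite field.
\end{enumerate}
\end{theorem}

The work that remains is to obtain a linear solution from a plane frame. One family needs separate treatment. A \emph{configuration graph} is a graph on $m$ vertices in which the sets $S(v)\cup v$ are the $m$ lines of an $m_3$ configuration.

\subsection{Plane frames}
\begin{proposition}\label{prop:plane}
Suppose that a run reaches a plane frame. Then either $G$ has a linear solution over $\RR$ or $\HH$, or there is a configuration graph $D$, with at most as many edges as $G$, each of whose linear solutions gives one of $G$ over the same division ring.
\end{proposition}
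\begin{IEEEproof}
Recall that $\sigma\ge0$. If a subconfiguration with $d=1$ has a weak real realization of rank at least $4$, apply Lemma~\ref{lem:dep}. Otherwise Lemma~\ref{lem:gen} applies to every sparse subconfiguration. If the whole configuration is sparse, a faithful realization is a linear solution.

If it is not sparse, let $K$ be a minimal nonempty subconfiguration with $d\le0$. Then $d(K)=0$, and all smaller subconfigurations are sparse. If a point of $K$ lies on at most two lines, delete it, realize the rest faithfully, and add it back. Lemma~\ref{lem:dep} then applies with $r=3$. So assume that $K$ is an $m_3$ configuration. If $\sigma\ge1$, apply Lemma~\ref{lem:dep} to a faithful realization of $K$ with one line deleted.

There remains $\sigma=0$. Then there was no fusion, every point has a root, every binding added a new point to its line, and every join was along exactly two points. So each line $L$ of the frame owns exactly $|L|-2$ of its points. Call a point $q$ a \emph{parent} of $p$ if it contains an in-neighbour of the root of $p$. Induction on the moves shows that any $s\ge1$ points owned by $L$, together with their parents, make up at least $s+2$ points.

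Each line of $K$ contains a point owned by the frame line $L$ containing it. There are $m$ lines and $m$ points, so it contains exactly one such point $p$. Its other points $a,b$ are the two points of $L$ that $L$ does not own. Define $D$ on the points of $K$ by $S_D(p)=\{a,b\}$. Every root has at least two in-neighbours, so $D$ has no more edges than $G$.

Apply the count above to the points owned by $L$ from which $p$ can be reached through such points. It shows that both $a$ and $b$ have paths to $p$ through points owned by $L$. Follow the path from $b$ until it first meets the path from $a$. Given a linear solution of $D$, put $f_a$ and $f_b$ on the two branches, and $f_p$ from the meeting point on. Different lines own different points, so this can be done for all $p$ at once. Give all other points the zero vector, and each vertex the vector of its point. This is a linear solution of $G$.
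\end{IEEEproof}

\subsection{Configuration graphs}
\begin{proposition}\label{prop:conf}
Let $D$ be a configuration graph. Suppose that the first assertion of Theorem~\ref{thm:suff} holds for all graphs with fewer edges. Then $D$ has a linear solution over a field or over $\HH$.
\end{proposition}
\begin{IEEEproof}
Suppose not, and let $K$ be the $m_3$ configuration of $D$. A weak realization of $K$ of rank three would be a linear solution. The configurations with $m\le9$ are the Fano plane, the M\"obius--Kantor configuration and three with nine points. They have proper realizations over $\mathbb F_2$, $\mathbb C$ and $\RR$, respectively \cite[Chapter~2]{Gru}. So $m\ge10$.

\emph{Step 1: Connectivity.} We show the following.
\begin{enumerate}
\item[(C1)] Any $s$ lines with $1\le s\le m-2$ cover at least $s+2$ points.
\item[(C2)] No subconfiguration with $d\le2$ that omits at least two points has a weak realization of rank at least $4$.
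\end{enumerate}
Consider the lines $S(v)\cup v$ for $v$ in a set $U$. Write the covered set as $U\cup X$, with $X$ disjoint from $U$, and let $W$ be the rest. Each vertex of $W$ has two out-neighbours, both in $W\cup X$. So $W$ contains a cycle if $|X|\le1\le|W|$. It also does if $|X|=2\le|W|$, since otherwise its last two vertices in a topological order would lie on two common lines. In both cases Lemma~\ref{lem:ong} gives $\tau(D[U])\le1$. Hence $U\cup X$ lies in the closure of $|X|+1$ vertices.

If (C1) fails, this puts at least five points in the closure of two vertices. But such a closure has at most three, since two lines share at most one point. For (C2), the same fact bounds the rank by $d+1\le3$.

\emph{Step 2: Triangles.} A \emph{triangle} consists of three points and three distinct lines joining them in pairs. Let $S(v)=\{a,b\}$, and suppose that no triangle has $a$ and $v$ as vertices. Identifying $a$ with $v$ and deleting their line then gives a configuration. It defines a matroid solution of $D$ with the edge $(b,v)$ deleted, and the hypothesis gives a linear solution. Therefore:
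\begin{enumerate}
\item[(C3)] At least two of the three pairs on each line are pairs of vertices of a triangle.
\end{enumerate}

\emph{Step 3: Quadrangles.} Suppose that $K$ has four points joined in pairs by six distinct lines. Place them in an affine plane, no three collinear, so that two opposite sides are parallel exactly when their lines have the same third point. This is possible over $\RR$ unless all three pairs must be parallel, in which case we use an infinite field of characteristic two. Put all other points at distinct places on the line at infinity, with the third points in the directions of their sides. This is a weak realization of rank three.

If $K$ has four lines meeting in six distinct points, apply the same construction to the dual configuration. Its relations form an $m\times m$ matrix of corank at least three, nonzero exactly at the incidences. The transpose gives a linear solution of $D$. So $K$ has neither a \emph{quadrangle} nor a \emph{quadrilateral} of these kinds.

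\emph{Step 4: Closing a triangle.} For a triangle $a_1a_2a_3$, write its sides as $\{a_j,a_k,c_i\}$, and call $c_i$ the \emph{third point opposite} $a_i$. The remaining line through $a_i$ is its \emph{outer line} $L_i$. We show that every triangle has one of two types.
\begin{itemize}
\item \textbf{Type 1:} For some $i\ne j$, the lines $L_i,L_j$ have a common point $w$, and $\{w,c_i,c_j\}$ is a line.
\item \textbf{Type 2:} There are $b_i\in L_i$ such that the nine points $a_i,b_i,c_i$ are distinct and every $\{b_j,b_k,c_i\}$ is a line.
\end{itemize}
Let $K_0$ be $K$ with $a_1,a_2,a_3$ deleted, and call its points \emph{old}. By (C1), its subconfigurations with at least two points have $d\ge2$. Lemma~\ref{lem:gen} applies, and $\dim\mathcal P(K_0)=4m$. Choose a generic, hence faithful, realization. Each $L_i$ is then the line through its two old points.

Three distinct lines spanned by old points can meet only in an old point. Indeed, adjoin to $K_0$ the intersection of two such lines with no old point in common. The result is sparse, and satisfies the hypothesis of Lemma~\ref{lem:gen} by (C2). So it too is generically faithful.

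Project $L_1$ to $L_2$ from $c_3$, then to $L_3$ from $c_1$, then to $L_1$ from $c_2$. No centre lies on either of its two lines. The composite is induced by an invertible $\HH$-linear map. This map has an eigenvector, as it is in particular complex linear. We obtain points $\hat a_i$ on $L_i$ with each $\hat a_j,\hat a_k,c_i$ collinear. Since $K$ has no weak realization of rank three, either two of the $\hat a_i$ coincide or one is old.

Suppose $\hat a_1=\hat a_2=w$. If also $\hat a_3=w$, then $w$ is old and $K$ has a quadrangle. Otherwise $w$ lies on the three distinct lines $L_1$, $L_2$ and $c_1c_2$. Then $w$ is old, and we have Type~1.

Now let the $\hat a_i$ be distinct. They are not collinear, for then $\{c_1,c_2,c_3\}$ would be a line, giving a quadrilateral. If all three are old, we have Type~2. If exactly two are old, the other is a new point on three distinct lines spanned by old points, which is impossible.

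Suppose finally that only $\hat a_1=u$ is old, and write $L_1=\{a_1,u,o\}$. Form $K'$ from $K$ by deleting $L_1$ and identifying $a_1$ with $u$. If a line of $K$ joins $u$ to $c_2$ or $c_3$, unite it with the corresponding side. Our realization of $K'$ is proper. In particular, the side $\hat a_2\hat a_3$ is not spanned by old points, since $\hat a_2$ already lies on two such lines.

In $K'$, the point $o$ lies on just two lines, both with three points. So the support of a stress avoids these lines. Complete the lines of a nonempty support to full lines of $K'$; this does not increase $d$. They then come from at most $m-3$ lines of $K$, and (C1) gives $d\ge1$ even after the identification. Hence $K'$ has no nonzero stress, and $\dim\mathcal P(K')=4(m-1)$. A generic realization of $K_0$ cannot extend to it.

\emph{Step 5: No triangle has Type 2.} Suppose one has, and write $L_i=\{a_i,b_i,o_i\}$. All lines through the $a_i$ and $b_i$ are now known. In the triangle $a_1b_1c_2$, the third points opposite $a_1,b_1,c_2$ are $b_3,a_3,o_1$. The outer lines of $a_1$ and $b_1$ are $\{a_1,a_2,c_3\}$ and $\{b_1,b_2,c_3\}$.

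Assume $o_3\ne c_3$. Then $b_3$ is collinear with neither $a_2$ nor $c_3$, and $a_3$ with neither $b_2$ nor $c_3$. So this triangle does not have Type~1. Type~2 must then use $a_2$ and $b_2$, which gives $o_1=o_2$.

By symmetry, for each $k$ either $o_k=c_k$ or $o_i=o_j$. If no $o_k$ equals $c_k$, all the $o_k$ coincide and we have a quadrangle. If $o_3=c_3$, this point already has three lines, so it differs from $o_1$ and $o_2$. Then $o_k=c_k$ for all $k$, and nine lines cover only nine points. Any eight of them contradict (C1).

\emph{Step 6: Not all triangles have Type 1.} A triangle exists by (C3). If it has Type~1 with $i,j=1,2$, then the third points $a_1,a_2,w$ of the triangle $a_3c_1c_2$ again form a triangle. Rename these two triangles $a_1a_2a_3$ and $b_1b_2b_3$, with sides $\{a_j,a_k,b_i\}$ and $\{b_j,b_k,c_i\}$. The nine points are distinct, and by (C1) at most seven lines lie within them. Let $L_i$ be the outer line of $a_i$.

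As $b_1b_2b_3$ has Type~1, we may assume that $L_3=\{a_3,c_1,c_2\}$. This is the seventh line.

Suppose that $c_1\notin L_2$ and $c_2\notin L_1$. Type~1 for $a_1a_2a_3$ then gives $c_3\in L_1\cap L_2$. Type~1 for $b_3c_1c_2$ gives that $c_3$ is collinear with $c_1$. So $L_1=\{a_1,c_1,c_3\}$, an eighth line. By symmetry we may therefore assume that $c_1\in L_2$. Then $c_3\notin L_2$, and none of $a_2,a_3,b_3,c_1$ is collinear with $c_3$.

By (C3), one of the pairs $b_1c_3$ and $b_2c_3$ belongs to a triangle. This can only be $b_1c_2c_3$ or $b_2a_1c_3$. In both, the outer line of $c_3$ misses the other two outer lines. Those two meet in $a_3$ for the first triangle, and in $b_3$ for the second. In the first case, Type~1 puts the third point of the side $c_2c_3$ on the line $a_3b_2$, so it is $a_1$. In the second, it puts the third point of the side $a_1c_3$ on the line $b_3b_1$, so it is $c_2$. Either way $\{a_1,c_2,c_3\}$ is an eighth line, a contradiction.
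\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{thm:suff}}
We use induction on the number of edges. By Proposition~\ref{prop:run}, some run reaches $\sigma\ge3$ or a plane frame. Lemma~\ref{lem:dep} handles the first case, and Propositions~\ref{prop:plane} and~\ref{prop:conf} handle the second. Lemma~\ref{lem:codes} gives the index code.

For the algorithm, bind whenever possible, in a fixed order. Otherwise select, by a fixed rule, two lines with two common points, and branch into joining and (if allowed) fusing. Accept on reaching $\sigma\ge3$ or a plane frame. Abandon a branch if it has fewer than three points or no move. A branch has at most $n$ bindings, $n$ joins and three fusions, so there are $O(n^3)$ branches. An accepting branch gives a matroid solution. Conversely, a matroid solution guides one branch to acceptance, by the proof of Proposition~\ref{prop:run}.\hfill$\blacksquare$

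\subsection*{Proof of Theorem~\ref{thm:main}}
Statement 1 implies 2 by Lemma~\ref{lem:codes}. Given 2, Proposition~\ref{prop:run} yields a plane frame or a frame with $\sigma\ge3$. Either gives a matroid solution, the latter by Lemma~\ref{lem:dep}. Statement 3 implies 4 by Theorem~\ref{thm:suff}, and 4 implies 1 by \eqref{eq:mais}.\hfill$\blacksquare$

\section{A Graph That Needs Vector Codes}\label{sec:ex}
Let $G_0$ be the graph on nine vertices with
\[
\begin{array}{ll}
S(a_1)=\{x,y,z\},&S(b_2)=\{a_1,z\},\\
S(b_3)=\{a_1,y\},&S(b_1)=\{b_2,b_3\},\\
S(a_2)=\{x,b_3\},&S(a_3)=\{a_1,a_2\},\\
S(z)=\{a_2,b_1\},&S(y)=\{a_3,b_1\},\\
S(x)=\{a_3,b_2\}.
\end{array}
\]
\begin{theorem}\label{thm:ex}
The graph $G_0$ is cyclically $3$-connected and has $\tau=3$ and $\beta=MAIS=6$. Over no field does it have a scalar linear code of length $6$.
\end{theorem}
\begin{IEEEproof}
The sets $S(v)\cup v$ with $v\ne a_1$ are the lines of the Pappus configuration other than $\{x,y,z\}$. So the non-Pappus matroid is a matroid solution, and $\beta\le6$ by Theorem~\ref{thm:suff}. Each of $\{x,y,z\}$, $\{a_1,a_2,b_1\}$ and $\{a_3,b_2,b_3\}$ has closure $V$. With \eqref{eq:mais}, this gives $\tau=3$ and $\beta=6$.

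Suppose that $G_0$ is not cyclically $3$-connected. Then there are disjoint sets $U,X$ with $|X|\le2$ such that $U$ contains a cycle, all its in-neighbours lie in $U\cup X$, and another cycle avoids $U\cup X$. The latter cycle meets $\{x,y,z\}$, so $a_1\notin U$. Cycles have length at least three, so $|U|\ge3$ and the lines of $U$ cover at most $\min\{|U|+2,6\}$ points. But three Pappus lines cover at least six points. Four cover at least seven, because two of them are disjoint. This is a contradiction.

Now suppose that there is a linear solution over a field, and identify vertices with their vectors. Write $[\cdot\cdot\cdot]$ for determinants, normalized by $[xyz]=1$. The determinants $\Delta=[a_1a_2b_1]$ and $\Delta'=[a_3b_2b_3]$ are nonzero. Name the coefficients by
\[
\begin{array}{ll}
a_1=\alpha x+\alpha'y+\gamma z,&a_2=ex+e'b_3,\\
b_2=pa_1+p'z,&b_3=qa_1+q'y,\\
b_1=rb_3+r'b_2,&z=sa_2+s'b_1,\\
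y=ka_3+lb_1,&x=ma_3+m'b_2.
\end{array}
\]
Computing each of $[a_1zb_1]$, $[a_1a_2y]$, $[zb_2b_3]$, $[xb_2y]$ and $[yb_2b_3]$ in two ways gives
\begin{gather*}
s\Delta=-rq'\alpha,\qquad l\Delta=e\gamma,\qquad sem\Delta'=pq'\alpha,\\
mlr\Delta'=-p\gamma-p',\qquad k\Delta'=p'q\alpha.
\end{gather*}
The first four yield
\[
q'\alpha(p\gamma+p')=mls\Delta\Delta'=sem\Delta'\gamma=pq'\alpha\gamma,
\]
so $p'q'\alpha=0$. There are three cases.

If $\alpha=0$, then $s=k=0$, and $y,z$ are both multiples of $b_1$.

If $q'=0$, then $s=0$, so $b_1$ is parallel to $z$. Also $b_3$ and $a_3$ lie in $\langle x,a_1\rangle$, so they span it. Thus $x$ lies in both $\langle a_3,b_3\rangle$ and $\langle a_3,b_2\rangle$, and is parallel to $a_3$. Then $y\in\langle x,z\rangle$.

If $p'=0\ne q'$, then $k=0$, so $b_1$ is parallel to $y$. Also $x\in\langle a_1,a_2\rangle$. Since $a_1,a_2,y$ is a basis, the relation for $a_2$ forces $e'=0$. Then $z\in\langle x,y\rangle$.

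Each case contradicts $[xyz]=1$.
\end{IEEEproof}

\section{Discussion}
For cyclically $3$-connected graphs with $\tau=3$, we have a polynomial-time test for $\beta=MAIS$, and linear codes with two symbols per message attain the bound whenever it can be attained. For other graphs with $\tau=3$, passing the test still gives such a code, and failing it rules out scalar linear codes over every field. We have not shown that failing it rules out all codes.

The connectivity assumption is used once, to show that the first fusion in Proposition~\ref{prop:run} costs no rank. Without it, a polymatroid solution might divide one unit of rank between two cycles on opposite sides of a separating pair of vertices. We know of no graph on which this is necessary. It also remains to determine which finite fields suffice in Theorem~\ref{thm:suff}, and which broadcast rates occur when the test fails.

\end{document}
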